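# Optimality of Spiked-Model Linear Discriminant Analysis under a Storage Constraint, for Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The improved linear discriminant analysis (LDA) classifier of Sifaou, Kammoun and Alouini keeps a few eigenvectors of the sample covariance matrix and discards the rest. We ask whether anything else would have been more worth keeping. The $p\times p$ sample covariance matrix is encoded in an arbitrary way into $B$ bits. An arbitrary classifier is then built from this code and the two sample means, and is judged at the least favorable orientation of the data. We prove that, for every well-conditioned covariance matrix, spiked or not, such a classifier is matched to within $O(B/(kp)+1/p)$ by an optimally weighted rule of the form "identity plus $k$ sample eigenvectors". For the spiked model, we show that the optimal-intercept improved LDA is asymptotically minimax over the whole range $p\ll B\ll p^2$. This range cannot be extended. Outside a degenerate case, $\beta p^2$ bits lower the minimax error by an amount of exact order $\beta$, or $\beta^{1/3}$ when a spike lies at the detection threshold.

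**Keywords:** Linear Discriminant Analysis, Spiked Covariance Models, Storage Constraints, Minimax Error, Random Matrix Theory.

## 1. Introduction

Plug-in LDA is trained in two stages. A covariance estimate is formed from the within-class residuals, and it is then combined with the class means. The first stage does not use the means, so one estimate serves all pairs of classes, including classes that arrive later. In high dimension, however, this estimate is noisy, and its $p^2$ entries are costly to keep.

Sifaou et al. (2020) replace the inverse covariance by the identity plus a weighted sum of projectors on the leading sample eigenvectors. They find the best weights and intercept under a spiked model, and call the result OII-LDA. Their optimization takes place inside this one family. It does not say whether a comparable amount of memory would be better spent on a random sketch, a sparse approximation, or some nonlinear code feeding a nonlinear classifier. Nor does it give a reason to use the family when the covariance is not spiked.

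In this paper, we compare the family with all codes and all classifiers. Our main result is a finite-sample bound that holds without any spiked structure: $B$ bits are worth no more than about $B/p$ sample eigenvectors. The spiked form of the estimator is thus justified by the storage constraint alone. When the covariance is spiked, the bound gives the exact minimax error for $p\ll B\ll p^2$, and it is sharp in order at small quadratic budgets. In particular, OII-LDA can be beaten, but only by storing order $p^2$ bits.

Two obstacles have to be overcome. First, the sample means act as side information, so a code that appears useless by itself may be useful in their presence (Wyner and Ziv, 1976). Second, for a general covariance the test vector carries order $p$ nats about the covariance, which a nonlinear rule might exploit.

The closest statistical works optimize over spectral shrinkage rules. Li et al. (2022) and Zhang et al. (2025) combine spike corrections with ridge regularization, and Lolas (2020) treats general shrinkage functions for LDA. Donoho et al. (2018) show that shrinkers with a flat bulk are optimal among equivariant covariance estimators for the Frobenius and Stein losses. In spiked regression, Lecoiu et al. (2026) find that the best spectral filter is a rational function. These works impose no storage constraint. Quadratic storage barriers are known for sketching quadratic forms (Andoni et al., 2016), separating a given small-margin data set (Dagan et al., 2019), and high-accuracy streaming regression (Sharan et al., 2019). They do not identify the best classifier below the barrier, and to our knowledge this question has not been considered.

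Section 2 defines the problem and Section 3 states the results. Section 4 evaluates them on an example, and Section 5 concludes. The main proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Relative entropy is $\mathrm{KL}$, mutual information is $I(\cdot\,;\cdot)$, and $\Phi$ is the standard normal distribution function.

## 2. Linear Discriminant Analysis with a Stored Covariance

For $i\in\{0,1\}$, we observe $n_i\ge2$ independent vectors from $\mathcal N(\boldsymbol\mu_i,\boldsymbol\Sigma)$, with sample mean $\bar{\mathbf x}_i$. A test vector $\mathbf x$ belongs to class $i$ with known probability $\pi_i$. Put $n=n_0+n_1$ and

$$\boldsymbol\mu=\boldsymbol\mu_0-\boldsymbol\mu_1,\qquad \hat{\boldsymbol\mu}=\bar{\mathbf x}_0-\bar{\mathbf x}_1,\qquad \bar{\mathbf x}=\frac{n_0\bar{\mathbf x}_0+n_1\bar{\mathbf x}_1}{n},\qquad \nu=\frac p{n_0}+\frac p{n_1}.$$

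Then $\hat{\boldsymbol\mu}\sim\mathcal N(\boldsymbol\mu,\nu\boldsymbol\Sigma/p)$, $\bar{\mathbf x}\sim\mathcal N(\bar{\boldsymbol\mu},\boldsymbol\Sigma/n)$ and the pooled sample covariance $\hat{\boldsymbol\Sigma}$ are independent. Here $\boldsymbol\mu_i=\bar{\boldsymbol\mu}+\gamma_i\boldsymbol\mu$, with $\gamma_0=n_1/n$ and $\gamma_1=-n_0/n$.

Let $\mathbf s=(s_1\ge\dots\ge s_p)$ be the eigenvalues of $\hat{\boldsymbol\Sigma}$. The eigenvector matrix $\mathbf U=[\mathbf u_1,\dots,\mathbf u_p]$ is drawn uniformly among the valid choices, so the signs and the basis of the kernel are random.

**Definition.** A *$B$-bit classifier* consists of a possibly randomized code $M=M(\hat{\boldsymbol\Sigma})$ taking at most $2^B$ values, and a measurable rule $h(M,\bar{\mathbf x}_0,\bar{\mathbf x}_1,\mathbf x)\in\{0,1\}$. Its error $\epsilon(\boldsymbol\mu,\boldsymbol\Sigma)$ is the supremum of its misclassification probability over all $\bar{\boldsymbol\mu}$ and all orientations $(\mathbf O\boldsymbol\mu,\mathbf O\boldsymbol\Sigma\mathbf O^T)$, with $\mathbf O$ orthogonal. The *minimax error* $\epsilon_B^\star(\boldsymbol\mu,\boldsymbol\Sigma)$ is the infimum of $\epsilon(\boldsymbol\mu,\boldsymbol\Sigma)$ over $B$-bit classifiers.

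The supremum expresses that no coordinate system is preferred. There is no limit on computation, and the sample means are kept exactly and free of charge.

We next describe the improved LDA family. For $J\subset\{1,\dots,p\}$, let $V_J=\operatorname{span}(\hat{\boldsymbol\mu},\mathbf u_j:j\in J)$. Almost surely, $V_J$ is the set of directions

$$\Big(\theta\mathbf I_p+\sum_{j\in J}\theta_j\mathbf u_j\mathbf u_j^T\Big)\hat{\boldsymbol\mu},\qquad\theta,\theta_j\in\mathbb R. \tag{1}$$

This is the form used by Sifaou et al. (2020), with a general index set and without their positivity restriction. Define

$$\Delta_J^2=\max_{\mathbf f\in V_J}\big(2\mathbf f^T\boldsymbol\mu-\mathbf f^T\boldsymbol\Sigma\mathbf f\big),\qquad \boldsymbol\rho_J=\boldsymbol\mu-\boldsymbol\Sigma\mathbf f_J, \tag{2}$$

where $\mathbf f_J$ is the maximizer. The *residual* $\boldsymbol\rho_J$ is orthogonal to $V_J$, and $\Delta_J^2=\mathbf f_J^T\boldsymbol\mu=\mathbf f_J^T\boldsymbol\Sigma\mathbf f_J$. With the best weights and intercept, the conditional error of (1) is $\mathcal E(\Delta_J)$, where

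$$\mathcal E(\Delta)=\pi_0\Phi\Big(-\frac\Delta2+\frac1\Delta\log\frac{\pi_1}{\pi_0}\Big)+\pi_1\Phi\Big(-\frac\Delta2-\frac1\Delta\log\frac{\pi_1}{\pi_0}\Big).$$

This is the Bayes error at Mahalanobis distance $\Delta$, and $\mathcal E'<0$ on $(0,\infty)$.

## 3. Optimality of Improved LDA

### 3.1. Arbitrary covariance

**Assumption 1** *The eigenvalues of $\boldsymbol\Sigma$ and the numbers $\|\boldsymbol\mu\|$, $p/n_0$, $p/n_1$, $\pi_1/\pi_0$ all lie in $[1/L,L]$.*

In this subsection and in Appendices A and B, $C$ denotes constants that depend only on $L$.

An *index rule* is a measurable map $\mathbf s\mapsto J(\mathbf s)\subset\{1,\dots,p\}$. We allow $(\boldsymbol\mu,\boldsymbol\Sigma)$ to be drawn from a finitely supported prior, which includes the case of fixed parameters. For real $K\ge0$, set

$$q_i=\mathbb E\big[(\mathbf u_i^T\boldsymbol\mu)^2+(\mathbf u_i^T\boldsymbol\rho_J)^2\,\big|\,\mathbf s\big],\qquad \tau_J(K)=\mathbb E\max\Big\{\sum_{i\notin J}\omega_iq_i:\ 0\le\omega_i\le1,\ \sum_i\omega_i\le K\Big\}.$$

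Thus $\tau_J(K)$ is the energy of $\boldsymbol\mu$ and $\boldsymbol\rho_J$ that $K$ further eigenvectors could capture. The first theorem shows that an arbitrary code gains no more than this, up to a constant factor.

**Theorem 1** *Under Assumption 1, for every index rule with $|J|\le p/2$ and every $B$-bit classifier,*

$$\mathbb E\,\epsilon(\boldsymbol\mu,\boldsymbol\Sigma)\ \ge\ \mathbb E\,\mathcal E(\Delta_J)-C\Big(\tau_J(B/p)+\frac B{p^2}+\frac1p\Big).$$

**Proof** See Appendix A. ■

The remainder can always be made small. Moreover, one index rule works for all parameters at once.

**Theorem 2** *Let $1\le k\le p/2$ be an integer. For every $B$-bit classifier, there is a randomized index rule with $|J|\le k$ such that, simultaneously for all $(\boldsymbol\mu,\boldsymbol\Sigma)$ satisfying Assumption 1,*

$$\mathbb E\,\mathcal E(\Delta_J)\ \le\ \epsilon(\boldsymbol\mu,\boldsymbol\Sigma)+C\Big(\frac B{kp}+\frac1p\Big).$$

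**Proof** See Appendix B. ■

The weights that attain $\mathcal E(\Delta_J)$ depend on the unknown parameters. A vanishing fraction of additional data suffices to learn them.

**Corollary 3** *Consider any sequence of $o(p^2)$-bit classifiers. Choose $1+B/p\ll k\ll m\ll p$ and the index rule of Theorem 2. Project on $V_J$, and train classical LDA there on $m$ additional observations per class. The resulting rule uses no unknown parameter, and its error is at most $\epsilon(\boldsymbol\mu,\boldsymbol\Sigma)+o(1)$, uniformly under Assumption 1.*

**Proof** Given $V_J$, the projected problem is Gaussian of dimension at most $k+1$, with bounded Mahalanobis distance $\Delta_J$. By affine invariance, we may take its covariance to be the identity. The estimated means and covariance then have errors $O_P(\sqrt{k/m})$ in norm. Hence the estimated log-odds at the test point are uniformly consistent, and the error is $\mathbb E\,\mathcal E(\Delta_J)+o(1)$. ■

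**Remark 1** *Sometimes nothing is worth storing. Suppose that every eigenvalue of $\boldsymbol\Sigma$ has multiplicity at least $p/L$. By symmetry, $\mathbb E[\mathbf u_i\mathbf u_i^T|\mathbf s]$ is block diagonal and scalar on each eigenspace. It has trace one, so its norm is at most $L/p$. Since $\boldsymbol\rho_\emptyset$ is bounded and independent of $(\mathbf s,\mathbf U)$, we get $\tau_\emptyset(K)\le CK/p$. No $o(p^2)$-bit classifier then improves asymptotically on the nearest-centroid direction $\hat{\boldsymbol\mu}$.*

### 3.2. Spiked covariance and subquadratic storage

**Assumption 2**

*(i) $p\to\infty$, $p/n_i\to c_i\in(0,\infty)$ and $p/n\to c$.*

*(ii) $\boldsymbol\Sigma=\sigma^2(\mathbf I_p+\sum_{j=1}^r\lambda_j\mathbf v_j\mathbf v_j^T)$, with orthonormal $\mathbf v_j$ and fixed $\sigma^2$, $r$ and $\lambda_1>\dots>\lambda_r>0$.*

*(iii) The numbers $\pi_i>0$, $\alpha=\|\boldsymbol\mu\|^2/\sigma^2>0$ and $b_j=(\mathbf v_j^T\boldsymbol\mu)^2/\|\boldsymbol\mu\|^2$ are fixed.*

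Spikes at or below the threshold $\sqrt c$ are allowed. Let $r_+$ be the number of spikes above it, and define

$$\kappa=\frac{c_0+c_1}\alpha,\qquad a_j=\frac{\max(1-c/\lambda_j^2,0)}{1+c/\lambda_j},\qquad d=1-\sum_{j=1}^r\frac{a_jb_j(1+\lambda_j)}{1+\lambda_ja_j},$$

$$b=1+\kappa+\sum_{j=1}^r\Big[\lambda_jb_j-\frac{a_jb_j(1+\lambda_j)^2}{1+\lambda_ja_j}\Big],\qquad w_j^\star=\frac{b/d-1-\lambda_j}{1+\lambda_ja_j},$$

$$\Delta_0^2=\frac\alpha{1+\kappa+\sum_j\lambda_jb_j},\qquad \Delta_\star^2=\alpha\Big(\frac{d^2}b+\sum_{j=1}^r\frac{a_jb_j}{1+\lambda_ja_j}\Big).$$

When $r_+=r$, the $w_j^\star$ are the OII-LDA weights and $\mathcal E(\Delta_\star)$ is its limiting error (Sifaou et al., 2020, equations (22) and (23)).

**Theorem 4** *Under Assumption 2:*

*(a) If $B=o(p)$, then $\epsilon_B^\star\to\mathcal E(\Delta_0)$. This limit is attained by the direction $\hat{\boldsymbol\mu}$.*

*(b) If $B/p\to\infty$ and $B=o(p^2)$, then $\epsilon_B^\star\to\mathcal E(\Delta_\star)$. This limit is attained by the OII-LDA direction $(\mathbf I_p+\sum_{j\le r_+}w_j^\star\mathbf u_j\mathbf u_j^T)\hat{\boldsymbol\mu}$ with quantized eigenvectors.*

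**Proof** See Appendix C. ■

### 3.3. Spiked covariance and quadratic storage

Although the population bulk is flat, the sample bulk is informative. The next theorem gives the rate at which this information can be bought.

**Theorem 5** *Let Assumption 2 hold, with $\lambda_j\lambda_l\ne c$ for $j\ne l$. Suppose that one of the following holds.*

*(i) No spike equals $\sqrt c$, and $b_jw_j^\star\ne0$ for some $j$. In this case, put $e=1$.*

*(ii) For some $j$, both $\lambda_j=\sqrt c$ and $b_jw_j^\star\ne0$. In this case, put $e=1/3$.*

*Then there are $C,\beta_0>0$, depending only on the fixed parameters, such that for $0<\beta<\beta_0$ and $B=\lfloor\beta p^2\rfloor$,*

$$\mathcal E(\Delta_\star)-C\beta^e\ \le\ \liminf_{p\to\infty}\epsilon_B^\star\ \le\ \limsup_{p\to\infty}\epsilon_B^\star\ \le\ \mathcal E(\Delta_\star)-\beta^e/C.$$

**Proof** See Appendix D. ■

**Remark 2** *If all spikes exceed $\sqrt c$, condition (i) says only that the OII-LDA direction differs asymptotically from $\hat{\boldsymbol\mu}$. So whenever OII-LDA improves on nearest centroid, it can itself be improved.*

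**Remark 3** *It is essential that the code be formed without the means. An encoder that saw $\hat{\boldsymbol\mu}$ could compute the better direction of Appendix D and store it in $O(p\log p)$ bits.*

## 4. Numerical Illustration

Table 1 evaluates the formulas for $r=1$, $n_0=n_1=p/2$, $\pi_0=1/2$, $\alpha=16$ and $b_1=1/2$. The threshold is $\sqrt c=1$. The entries are theoretical limits, not simulation results.

*Table 1: Limiting minimax error as a function of the storage budget.*

| $\lambda_1$ | $w_1^\star$ | $B\ll p$ | $p\ll B\ll p^2$ | Further gain at $B=\beta p^2$ |
|---|---|---|---|---|
| $1/4$ | $1/8$ | 0.044 | 0.044 | order $\beta$ |
| $1$ | $-1/4$ | 0.065 | 0.065 | order $\beta^{1/3}$ |
| $4$ | $-14/17$ | 0.134 | 0.101 | order $\beta$ |

In the last row, $p\log p$ bits already give the error 0.101, and $p^2/\log p$ bits give nothing more.

## 5. Conclusion

When no coordinate system is preferred and the sample covariance must be stored in $o(p^2)$ bits, it suffices to keep $o(p)$ eigenvectors and flatten the rest, whatever the true well-conditioned covariance is. In the spiked model, the outliers are the right eigenvectors and OII-LDA is asymptotically minimax. For a general covariance, our index rule comes from an existence argument, and finding an explicit one is left open. We also leave open the exact minimax error at $B=\beta p^2$ and the extension to non-Gaussian data.

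## Appendix A. Proof of Theorem 1

We may assume $p\ge20$. Write $\boldsymbol\rho=\boldsymbol\rho_J$, $\eta^2=1/(2L)$ and $\delta=\tau_J(B/p)+B/p^2+1/p$.

If the mean difference of the test distribution were $\boldsymbol\mu-\boldsymbol\rho=\boldsymbol\Sigma\mathbf f_J$, the direction $\mathbf f_J$ would be Bayes optimal. We show that the classifier cannot locate $\boldsymbol\rho$, and therefore cannot profit from it.

### A.1. Random orientation

Draw the parameters from the prior, rotate them by an independent Haar matrix, and set $\bar{\boldsymbol\mu}=\mathbf 0$. The average error in this experiment is at most $\mathbb E\,\epsilon(\boldsymbol\mu,\boldsymbol\Sigma)$. The rotation changes neither $q_i$ nor the law of $\Delta_J$.

Put $\vartheta=(\boldsymbol\mu^\circ,\boldsymbol\Sigma^\circ)=(\mathbf U^T\boldsymbol\mu,\mathbf U^T\boldsymbol\Sigma\mathbf U)$. By invariance, $\mathbf U$ is Haar distributed and independent of $(\mathbf s,\vartheta)$. We may therefore generate it as $\mathbf U=\mathbf U_0\mathbf R$, where $\mathbf U_0$ is Haar and independent of $(\mathbf s,\vartheta)$. Given these variables, $\mathbf R$ is Haar on the group $G_J\cong SO(p')$ of rotations fixing the basis vectors $\mathbf e_j$, $j\in J$. Here $p'=p-|J|\ge p/2$.

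Conditionally on $(\mathbf s,\mathbf U_0)$, and in the basis $\mathbf U_0$, we have

$$\boldsymbol\mu=\mathbf R\boldsymbol\mu^\circ,\qquad\boldsymbol\Sigma=\mathbf R\boldsymbol\Sigma^\circ\mathbf R^T,\qquad\mathbf u_j=\mathbf e_j\quad(j\in J).$$

Since $\hat{\boldsymbol\Sigma}=\mathbf R\operatorname{diag}(\mathbf s)\mathbf R^T$, the pair $(\mathbf R,M)$ is conditionally independent of $\vartheta$.

### A.2. The residual cannot be located

We use the following transportation inequality. For $p'\ge3$, any law $Q$ on $SO(p')$ admits a coupling of $\mathbf R\sim Q$ with a Haar matrix $\mathbf R'$ such that

$$\mathbb E\|\mathbf R-\mathbf R'\|_F^2\le\frac8{p'-2}\,\mathrm{KL}(Q\,\|\,\mathrm{Haar}). \tag{3}$$

This follows from the logarithmic Sobolev inequality on $SO(p')$ (Meckes, 2019, Chapter 5) and the theorem of Otto and Villani (2000). The use of transportation inequalities to control information after a noisy channel is a known idea; see, for instance, Polyanskiy and Wu (2016).

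**Lemma 6** *Fix $i\in\{0,1\}$ and $t\in[0,1]$. Given the parameters and all training variables, draw $\mathbf z\sim\mathcal N(\gamma_i(\boldsymbol\mu-t\boldsymbol\rho),\boldsymbol\Sigma-\eta^2\mathbf I_p)$. Let $\mathcal G$ be generated by $(\mathbf s,\mathbf U_0,M,\hat{\boldsymbol\mu},\bar{\mathbf x},\mathbf z)$. Then $\mathbb E\|\mathbb E[\boldsymbol\rho|\mathcal G]\|^2\le C\delta$.*

**Proof** We condition on $(\mathbf s,\mathbf U_0)$ throughout. Let $\delta_{\mathbf s}$ be $\delta$ without the outer expectation in $\tau_J$. Take an independent $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and set

$$\tilde{\boldsymbol\rho}=\boldsymbol\rho+p^{-1/2}\mathbf g,\qquad Y=(\hat{\boldsymbol\mu},\bar{\mathbf x},\mathbf z,\tilde{\boldsymbol\rho}).$$

Let $P_{\mathbf R}$ be the law of $Y$ given $(\vartheta,\mathbf R)$. It is unchanged by further conditioning on $M$.

*Step 1: regularity of the residual.* Given $(\vartheta,\mathbf R)$, the vector $\mathbf a=\mathbf R^T\hat{\boldsymbol\mu}$ has law $\mathcal N(\boldsymbol\mu^\circ,\nu\boldsymbol\Sigma^\circ/p)$. By (2),

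$$\boldsymbol\rho=\mathbf RF(\mathbf a),\qquad F(\mathbf a)=(\boldsymbol\Sigma^\circ)^{1/2}(\mathbf I_p-\boldsymbol\Pi_{\mathbf a})(\boldsymbol\Sigma^\circ)^{-1/2}\boldsymbol\mu^\circ,$$

where $\boldsymbol\Pi_{\mathbf a}$ is the orthogonal projector on $(\boldsymbol\Sigma^\circ)^{1/2}\operatorname{span}(\mathbf a,\mathbf e_j:j\in J)$. In particular, $\|\boldsymbol\rho\|\le L^2$.

The difference $\boldsymbol\Pi_{\mathbf a}-\boldsymbol\Pi_{\mathbf 0}$ projects on the vector $(\mathbf I_p-\boldsymbol\Pi_{\mathbf 0})(\boldsymbol\Sigma^\circ)^{1/2}\mathbf a$, whose norm is at least $L^{-1/2}\|\mathbf a_{J^c}\|$. The projectors on two vectors $\mathbf y,\mathbf y'$ differ in norm by at most $\|\mathbf y-\mathbf y'\|/\|\mathbf y\|$. Hence

$$\|F(\mathbf a)-F(\mathbf a')\|\le C\min\big(1,\|\mathbf a-\mathbf a'\|/\|\mathbf a_{J^c}\|\big). \tag{4}$$

The variable $\|\mathbf a_{J^c}\|^2$ has mean at least $1/C$ and variance at most $C/p$. It therefore exceeds half its mean outside an event of probability $C/p$.

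*Step 2: comparison of two rotations.* Fix $\mathbf R,\mathbf R'\in G_J$ and put $\mathbf H=\mathbf R-\mathbf R'$. If $\mathbf A,\mathbf A'$ have spectra in $[1/(2L),L]$ and $v>0$, the formula for Gaussian relative entropy gives

$$\mathrm{KL}\big(\mathcal N(\mathbf y,v\mathbf A)\,\|\,\mathcal N(\mathbf y',v\mathbf A')\big)\le C\|\mathbf A-\mathbf A'\|_F^2+C\|\mathbf y-\mathbf y'\|^2/v.$$

Also, $\|\mathbf R\boldsymbol\Sigma^\circ\mathbf R^T-\mathbf R'\boldsymbol\Sigma^\circ\mathbf R'^T\|_F\le2L\|\mathbf H\|_F$.

Apply the chain rule to $Y$. The means of $\mathbf z$ are bounded, so the first three components contribute at most $C(\|\mathbf H\|_F^2+p\|\mathbf H\boldsymbol\mu^\circ\|^2+1)$. The last contributes

$$\tfrac p2\,\mathbb E\big[\|\mathbf RF(\mathbf a)-\mathbf R'F(\mathbf a')\|^2\,\big|\,\vartheta\big],\qquad\mathbf a'=\mathbf R'^T\mathbf R\mathbf a.$$

The norm here is at most $\|\mathbf HF(\mathbf a)\|+\|F(\mathbf a)-F(\mathbf a')\|$. Moreover, $\|\mathbf a-\mathbf a'\|=\|\mathbf H\mathbf a\|$ has second moment at most $\|\mathbf H\boldsymbol\mu^\circ\|^2+C\|\mathbf H\|_F^2/p$. Step 1 thus yields

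$$\mathrm{KL}(P_{\mathbf R}\|P_{\mathbf R'})\le C\Big(\|\mathbf H\|_F^2+p\|\mathbf H\boldsymbol\mu^\circ\|^2+p\,\mathbb E\big[\|\mathbf HF(\mathbf a)\|^2\,\big|\,\vartheta\big]+1\Big). \tag{5}$$

*Step 3: the information in the code.* Apply (3) to the law of $\mathbf R$ given each value of $M$. This produces a Haar matrix $\mathbf R'$ independent of $M$, with $(\mathbf R,\mathbf R',M)$ independent of $(\vartheta,\mathbf a)$, such that

$$\mathbb E\|\mathbf H\|_F^2\le\frac8{p'-2}I(\mathbf R;M)\le\frac{CB}p.$$

The law of $Y$ given $(\vartheta,M)$ is the mixture of the $P_{\mathbf R}$ under this coupling. Its law given $\vartheta$ alone is the corresponding mixture of the $P_{\mathbf R'}$. Joint convexity of relative entropy gives $I(Y;M|\vartheta)\le\mathbb E\,\mathrm{KL}(P_{\mathbf R}\|P_{\mathbf R'})$.

The eigenvector signs are random and do not affect $\boldsymbol\rho$. Hence $\boldsymbol\mu^\circ$ and $F(\mathbf a)=\mathbf U^T\boldsymbol\rho$ have diagonal second-moment matrices, and

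$$\mathbb E\big[\|\mathbf H\boldsymbol\mu^\circ\|^2+\|\mathbf HF(\mathbf a)\|^2\big]=\sum_lq_l\,\mathbb E\|\mathbf H\mathbf e_l\|^2.$$

The weights $\mathbb E\|\mathbf H\mathbf e_l\|^2$ vanish on $J$, are at most 4, and sum to at most $CB/p$. With (5), this proves

$$I(Y;M|\vartheta)\le Cp\,\delta_{\mathbf s}. \tag{6}$$

*Step 4: from information to location.* Let $\mathbf P$ project on the orthogonal complement of $V_J+\operatorname{span}(\bar{\mathbf x},\mathbf z)$. Its rank is $p'-3\ge p/4$. Put $\boldsymbol\omega=\mathbf P\tilde{\boldsymbol\rho}/\|\mathbf P\tilde{\boldsymbol\rho}\|$, and let $\mathcal F$ be generated by $(\vartheta,\hat{\boldsymbol\mu},\bar{\mathbf x},\mathbf z,\|\mathbf P\tilde{\boldsymbol\rho}\|)$.

Given $\vartheta$, the law of $Y$ is $G_J$-invariant. So, given $\mathcal F$, the vector $\boldsymbol\omega$ is uniform on the unit sphere of the range of $\mathbf P$, and

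$$\mathbb E[e^{\mathbf y^T\boldsymbol\omega}|\mathcal F]\le e^{\|\mathbf y\|^2/(2(p'-3))}\quad\text{for all }\mathbf y.$$

The variational formula for relative entropy, the chain rule and (6) give

$$\mathbb E\|\mathbb E[\boldsymbol\omega|\mathcal F,M]\|^2\le\frac2{p'-3}I(\boldsymbol\omega;M|\mathcal F)\le\frac2{p'-3}I(Y;M|\vartheta)\le C\delta_{\mathbf s}.$$

We have $\|\mathbf P\tilde{\boldsymbol\rho}\|\le L^2+2$ unless $\|\mathbf g\|^2>4p$, and that event contributes at most $C/p$ to its second moment. Therefore $\mathbb E\|\mathbb E[\mathbf P\tilde{\boldsymbol\rho}|\mathcal F,M]\|^2\le C\delta_{\mathbf s}$. By Jensen's inequality, the same bound holds for $\mathbb E[\mathbf P\tilde{\boldsymbol\rho}|\mathcal G]=\mathbb E[\mathbf P\boldsymbol\rho|\mathcal G]$.

It remains to treat $(\mathbf I_p-\mathbf P)\boldsymbol\rho$. As $\boldsymbol\rho\perp V_J$, this is the projection of $\boldsymbol\rho$ on the two Gram–Schmidt directions generated by $\mathbf y=\sqrt n\,\bar{\mathbf x}$ and $\mathbf y=\mathbf z$. Each has the form $\mathbf Q\mathbf y/\|\mathbf Q\mathbf y\|$, with $\mathbf Q$ a projector of rank at least $p/4$. Given the parameters, $\mathbf Q$ and $\boldsymbol\rho$, the vector $\mathbf y$ is Gaussian with bounded mean and covariance spectrum in $[1/(2L),L]$. Thus $\mathbb E(\boldsymbol\rho^T\mathbf Q\mathbf y)^2\le C$, while $\|\mathbf Q\mathbf y\|^2\ge p/C$ outside an event of probability $C/p$. It follows that $\mathbb E\|(\mathbf I_p-\mathbf P)\boldsymbol\rho\|^2\le C/p$. Averaging over $(\mathbf s,\mathbf U_0)$ finishes the proof. ■

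### A.3. Smoothing an arbitrary classifier

The next lemma bounds the gradient of a smoothed classifier by its disagreement with a linear one. It uses a margin argument in the manner of Mammen and Tsybakov (1999).

**Lemma 7** *Let $\ell$ be an affine function with gradient $\mathbf f$, and put $h_*=\mathbf 1\{\ell<0\}$ and $\chi=\min(|\ell|,1)$. For measurable $h:\mathbb R^p\to\{0,1\}$, let $\bar h(\mathbf z)=\mathbb Eh(\mathbf z+\eta\mathbf g)$ with $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_p)$. Suppose that $\|\mathbf f\|\ge1/C_1$, and that $\mathbf v,\mathbf e\perp\mathbf f$ satisfy $\|\mathbf v\|\le C_1$ and $\|\mathbf e\|=1$. Then, for every $\mathbf z$,*

$$\big(\mathbf e^T\nabla\bar h(\mathbf z+\mathbf v)\big)^2\le C_2\,\mathbb E\big[(|h-h_*|\chi)(\mathbf z+\eta\mathbf g)\big],$$

*where $C_2$ depends only on $C_1$ and $\eta$.*

**Proof** Differentiating the Gaussian density gives $\mathbf e^T\nabla\bar h(\mathbf z+\mathbf v)=\mathbb E[h(\mathbf z+\eta\mathbf g)\,\Xi]$, where

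$$\Xi=\eta^{-1}\mathbf e^T(\mathbf g-\mathbf v/\eta)\exp\big(\mathbf g^T\mathbf v/\eta-\|\mathbf v\|^2/(2\eta^2)\big).$$

The variable $\Xi$ is centered, has bounded variance, and is independent of $\mathbf f^T\mathbf g$. We may thus replace $h$ by $h-h_*$ in the expectation. For any $y>0$,

$$|h-h_*||\Xi|\le|h-h_*|\chi/y+|\Xi|\,\mathbf 1\{\chi<y|\Xi|\}.$$

Since $\ell(\mathbf z+\eta\mathbf g)$ has a bounded density, $\mathbb P(\chi<u)\le C'u$ for all $u>0$. By independence, the last term has mean at most $C'y\,\mathbb E\Xi^2$. Optimizing over $y$ proves the lemma. ■

### A.4. Interpolation

Fix the parameters and the training variables, and view $h$ as a function of $\mathbf x$. Let $\mathcal R(t)$ be its error when test class $i$ has law $\mathcal N(\gamma_i(\boldsymbol\mu-t\boldsymbol\rho),\boldsymbol\Sigma)$. The true error is $\mathcal R(0)$.

At $t=1$, the posterior log-odds $\ell$ of class 0 are affine with gradient $\mathbf f_J$. The rule $h_*$ is then Bayes, with error $\mathcal E(\Delta_J)$. Writing $\mathbb E_1$ for expectation over the test point at $t=1$, we have

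$$\mathcal R(1)-\mathcal E(\Delta_J)=\mathbb E_1\big[|h-h_*|\,|\tanh(\ell/2)|\big]\ge\mathcal D/3,\qquad\mathcal D=\mathbb E_1\big[|h-h_*|\chi\big]. \tag{7}$$

A test point of class $i$ can be written as $\mathbf z_{i,t}+\eta\mathbf g$, with $\mathbf z_{i,t}$ as in Lemma 6. Let $\boldsymbol\zeta_{i,t}$ be the projection of $\nabla\bar h(\mathbf z_{i,t})$ on $V_J^\perp$. It is $\mathcal G$-measurable and has norm at most $1/\eta$. As $\boldsymbol\rho\perp V_J$,

$$\frac d{dt}\mathbb E\mathcal R(t)=-\sum_{i=0}^1(-1)^i\pi_i\gamma_i\,\mathbb E[\boldsymbol\rho^T\boldsymbol\zeta_{i,t}]. \tag{8}$$

We have $L\|\mathbf f_J\|^2\ge\Delta_J^2\ge(\hat{\boldsymbol\mu}^T\boldsymbol\mu)^2/\hat{\boldsymbol\mu}^T\boldsymbol\Sigma\hat{\boldsymbol\mu}$. By Chebyshev's inequality, $\|\mathbf f_J\|\ge1/C$ outside an event of probability $C/p$. When this bound holds, apply Lemma 7 with $\mathbf z=\mathbf z_{i,1}$, $\mathbf v=\gamma_i(1-t)\boldsymbol\rho$ and $\mathbf e$ parallel to $\boldsymbol\zeta_{i,t}$. Since $\pi_i\ge1/C$, we obtain

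$$\mathbb E\|\boldsymbol\zeta_{i,t}\|^2\le C(\mathbb E\mathcal D+1/p).$$

In (8), replace $\boldsymbol\rho$ by $\mathbb E[\boldsymbol\rho|\mathcal G]$, and use Lemma 6 and the Cauchy–Schwarz inequality. Integrating over $t$ and using (7) gives

$$\mathbb E\mathcal R(0)\ge\mathbb E\,\mathcal E(\Delta_J)+\tfrac13\mathbb E\mathcal D-C\sqrt{\delta(\mathbb E\mathcal D+1/p)}\ge\mathbb E\,\mathcal E(\Delta_J)-C\delta.$$

This proves Theorem 1. ■

## Appendix B. Proof of Theorem 2

First fix a finitely supported prior. We use the energy-increment argument of greedy approximation (DeVore and Temlyakov, 1996). Given $\mathbf s$, start from $J_0=\emptyset$. Obtain $J_{t+1}$ by adding an index $i\notin J_t$ that maximizes $q_i$, computed with $J=J_t$.

Testing (2) with $\mathbf f_J+y\mathbf u_i$ and optimizing over $y$ shows that

$$\Delta_{J\cup\{i\}}^2\ge\Delta_J^2+(\mathbf u_i^T\boldsymbol\rho_J)^2/L.$$

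So the potential

$$\mathbb E\Big[L\Delta_{J_t}^2+\sum_{j\in J_t}(\mathbf u_j^T\boldsymbol\mu)^2\,\Big|\,\mathbf s\Big]\in[0,C]$$

increases at step $t$ by at least $\max_{i\notin J_t}q_i$. For some $t<k$, this maximum is at most $C/k$. The first such $J_t$ defines an index rule with $\tau_J(K)\le CK/k$. Theorem 1 gives

$$\mathbb E\big[\mathcal E(\Delta_J)-\epsilon(\boldsymbol\mu,\boldsymbol\Sigma)\big]\le C\Big(\frac B{kp}+\frac1p\Big). \tag{9}$$

We now remove the dependence on the prior. A randomized index rule maps the nonzero eigenvalues to a probability vector on the finite set $\{J:|J|\le k\}$. These maps form a convex, weak-\* compact subset of an $L^\infty$ space. The nonzero eigenvalues have a Lebesgue density under every parameter, so the left side of (9) is affine and weak-\* continuous in the rule. It is also affine in the prior.

By the minimax theorem of Fan (1953), the minimum over rules and the supremum over finitely supported priors can be interchanged. One rule therefore satisfies (9) for all such priors, and in particular for all point masses. ■

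## Appendix C. Proof of Theorem 4

Take $\sigma=1$, and let $\nu$ now denote its limit $c_0+c_1$. Write $\boldsymbol\mu=\sum_{j=0}^rm_j\mathbf v_j$, where $\mathbf v_0$ is a unit vector orthogonal to the spikes and $m_j\ge0$. Thus $m_j^2=\alpha b_j$ for $j\ge1$. Put $\boldsymbol\xi=\hat{\boldsymbol\mu}-\boldsymbol\mu$.

Limits are in probability, along an arbitrary sequence of orientations and translations. Constants may depend on the fixed parameters.

### C.1. Results from random matrix theory

Let $\mathsf M$ be the Marchenko–Pastur law of ratio $c$, which is the limiting eigenvalue distribution of $\hat{\boldsymbol\Sigma}$. Its density is of order $\sqrt{s_+-s}$ near the edge $s_+=(1+\sqrt c)^2$. Put $\lambda_0=a_0=0$, $\phi_0=1$ and, for $j\ge1$,

$$\bar s_j=(1+\lambda_j)\Big(1+\frac c{\lambda_j}\Big),\qquad\phi_j(s)=\frac{c(1+\lambda_j)}{\lambda_j(\bar s_j-s)}.$$

Note that $\bar s_j\ge s_+$, with equality only when $\lambda_j=\sqrt c$. We use two known facts.

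**(F1)** For $j\le r_+$, we have $s_j\to\bar s_j$, $(\mathbf u_j^T\mathbf v_j)^2\to a_j$ and $\mathbf u_j^T\mathbf v_l\to0$ for $l\ne j$. Moreover, $s_{r_++1}\to s_+$ (Baik and Silverstein, 2006; Paul, 2007; Benaych-Georges and Nadakuditi, 2011).

**(F2)** For $\mathbf y=\sum_{j=0}^ry_j\mathbf v_j$ with fixed coefficients, the measure $\sum_i(\mathbf u_i^T\mathbf y)^2\delta_{s_i}$ converges weakly to

$$\sum_{j=0}^ry_j^2\phi_j\mathsf M+\sum_{j=1}^{r_+}y_j^2a_j\delta_{\bar s_j}.$$

The limit for one direction is given by Noiry (2021). The cross terms vanish because the deterministic equivalent of the resolvent is a function of $\boldsymbol\Sigma$ (Rubio and Mestre, 2011).

### C.2. The optimal direction and its residual

Take $J=\{1,\dots,r_+\}$, and for this computation choose signs with $\mathbf u_j^T\mathbf v_j\ge0$. The noise $\boldsymbol\xi$ is independent of $\hat{\boldsymbol\Sigma}$, and $\|\boldsymbol\xi\|^2\to\nu$.

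Consider $\mathbf f=\theta\hat{\boldsymbol\mu}+\sum_jy_j\mathbf u_j$, with $y_j=0$ for $j>r_+$. By (F1), the objective in (2) converges coefficientwise to

$$2\theta\alpha-\theta^2(\alpha+\nu)+\sum_{j=1}^r\Big[2(1-\theta)\sqrt{a_j}\,m_jy_j-y_j^2-\lambda_j(\theta m_j+\sqrt{a_j}\,y_j)^2\Big].$$

This quadratic is strictly concave because $\nu>0$. Maximizing over $y_j$ gives

$$y_j=\sqrt{a_j}\,m_j\frac{1-\theta(1+\lambda_j)}{1+\lambda_ja_j},$$

and leaves $\alpha\big(2\theta d-\theta^2b+\sum_ja_jb_j/(1+\lambda_ja_j)\big)$. Here $b>0$ by concavity, and $d>0$ since $a_j<1$ and $\sum_jb_j\le1$. The maximum is $\Delta_\star^2$, attained at $\theta=d/b$. With this value of $\theta$,

$$\Delta_J\to\Delta_\star,\qquad\|\mathbf f_J-\mathbf f_\star\|\to0,\qquad\mathbf f_\star=\theta\Big(\mathbf I_p+\sum_{j\le r_+}w_j^\star\mathbf u_j\mathbf u_j^T\Big)\hat{\boldsymbol\mu}.$$

Put $w_0^\star=b/d-1$. Substitution in $\boldsymbol\mu-\boldsymbol\Sigma\mathbf f_J$ gives

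$$\boldsymbol\rho_J=\theta\Big[\sum_{j=0}^rm_jw_j^\star\mathbf v_j-\sum_{j=1}^{r_+}m_jw_j^\star\sqrt{a_j}\,\mathbf u_j-\boldsymbol\xi\Big]+\mathbf o,\qquad\|\mathbf o\|\to0. \tag{10}$$

Since $\boldsymbol\rho_J$ is bounded and $\|\boldsymbol\xi\|$ has bounded moments, also $\mathbb E\|\mathbf o\|^2\to0$. The same calculation with all $y_j=0$ shows that $\Delta_\emptyset\to\Delta_0$.

### C.3. The energy left in the bulk

**Lemma 8** *For small $\beta>0$, $\limsup_p\tau_J(\beta p)\le C\beta^{1/3}$. If no spike equals $\sqrt c$, the bound improves to $C\beta$.*

**Proof** Put

$$A_i=\mathbf u_i^T(\mathbf I_p-\boldsymbol\Sigma^{-1})\mathbf u_i=\sum_{j=1}^r\frac{\lambda_j}{1+\lambda_j}(\mathbf u_i^T\mathbf v_j)^2.$$

Invariance under rotations fixing the spikes gives $\mathbb E[(\mathbf u_i^T\mathbf v_0)^2|\mathbf s]\le1/(p-r)$. Also, $\mathbb E[(\mathbf u_i^T\boldsymbol\xi)^2|\mathbf s]\le C/p$. By (10), for $i>r_+$,

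$$q_i\le C\,\mathbb E\big[A_i+(\mathbf u_i^T\mathbf o)^2\,\big|\,\mathbf s\big]+C/p.$$

Taking the likelihood ratio against $\boldsymbol\Sigma=\mathbf I_p$ shows that, given $\mathbf s$, the matrix $\mathbf U$ has Haar density proportional to $\exp(\frac{n-2}2\sum_is_iA_i)$. This remains true when $\hat{\boldsymbol\Sigma}$ is singular. Exchanging columns $i<l$ gives

$$\mathbb E[A_i-A_l|\mathbf s]=\tfrac12\mathbb E\Big[(A_i-A_l)\Big(1-e^{-\frac{n-2}2(s_i-s_l)(A_i-A_l)}\Big)\,\Big|\,\mathbf s\Big]\ge0.$$

So $\mathbb E[A_i|\mathbf s]$ is nonincreasing in $i$, and

$$\tau_J(\beta p)\le C\,\mathbb E\sum_{i=r_++1}^{r_++\lceil\beta p\rceil}A_i+C\beta+o(1).$$

Choose $y\asymp\beta^{2/3}$ with $\mathsf M([s_+-y,s_+])=2\beta$. With probability tending to one, the eigenvalues indexed in this sum lie in $[s_+-y,s_++o(1)]$. By (F2) and bounded convergence, the expected sum is asymptotically at most $\sum_{j\ge1}\int_{s_+-y}^{s_+}\phi_j\,d\mathsf M$. Each integral is $O(\beta)$ if $\bar s_j>s_+$, and $O(\sqrt y)=O(\beta^{1/3})$ otherwise. ■

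### C.4. End of the proof

For the lower bound in (a), use Theorem 1 with $J=\emptyset$ and $\tau_\emptyset(K)\le CK$. For (b), take $J=\{1,\dots,r_+\}$. Since $\tau_J$ is nondecreasing, Lemma 8 gives $\tau_J(B/p)\to0$, and Theorem 1 applies again.

For the upper bounds, let $\mathbf f$ be a direction computed from $(M,\hat{\boldsymbol\mu})$, and let $G,D>0$ be constants. Assign $\mathbf x$ to class 0 when

$$\mathbf f^T(\mathbf x-\bar{\mathbf x})>\frac{\gamma_0+\gamma_1}2G+\frac DG\log\frac{\pi_1}{\pi_0}. \tag{11}$$

Given $\mathbf f$, the left side has law $\mathcal N(\gamma_i\mathbf f^T\boldsymbol\mu,(1+1/n)\mathbf f^T\boldsymbol\Sigma\mathbf f)$ in class $i$. Hence, if $\mathbf f^T\boldsymbol\mu\to G$ and $\mathbf f^T\boldsymbol\Sigma\mathbf f\to D$, the error tends to $\mathcal E(G/\sqrt D)$.

The choice $\mathbf f=\hat{\boldsymbol\mu}$ proves (a). For (b), the unit sphere has an $\varepsilon$-net of size at most $(3/\varepsilon)^p$. So $B\gg p$ bits store $\mathbf u_1,\dots,\mathbf u_{r_+}$ to accuracy $o(1)$. This recovers $\mathbf f_\star$ to accuracy $o_P(1)$, and we take $G=D=\Delta_\star^2$. ■

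## Appendix D. Proof of Theorem 5

The lower bound follows from Theorem 1 and Lemma 8. For the upper bound, we store a band of bulk eigenvectors at low precision. We keep the notation of Appendix C.

*Choice of the band.* For an interval $T$ in the bulk, define

$$\psi(s)=\theta\Big(\sum_{j=0}^rm_j^2w_j^\star\phi_j(s)-\nu\Big),\qquad\Gamma=\int_T\psi\,d\mathsf M,\qquad\Omega=\int_T\Big(\nu+\sum_{j=0}^rm_j^2\phi_j\Big)d\mathsf M.$$

The poles $\bar s_j$ are distinct, because the spikes are distinct and $\lambda_j\lambda_l\ne c$ for $j\ne l$.

In case (i), $\psi$ is therefore a nonzero rational function. It is bounded away from zero on some fixed interval inside the bulk, and we choose $T$ within that interval. In case (ii), $\psi$ has a pole at $s_+$, and we choose $T$ with right endpoint $s_+$. In both cases we require $\mathsf M(T)=\beta/10$. For small $\beta$,

$$\Omega\asymp\beta^e,\qquad|\Gamma|\ge\Omega/C. \tag{12}$$

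*The code.* Let $\mathbf W$ have $\lfloor\beta p/9\rfloor$ columns, consisting of the eigenvectors with eigenvalues in $T$, truncated or padded with zeros. With probability tending to one, no truncation occurs.

Round each entry of $\mathbf W$, independently and without bias, to a neighboring point of $p^{-1/2}\mathbb Z$, as in Alistarh et al. (2017). Do this twice, obtaining $\mathbf W_1$ and $\mathbf W_2$. Each rounded column, multiplied by $\sqrt p$, is an integer vector of $\ell_1$ norm at most $2p$. There are at most $2^p\binom{3p}p\le2^{4p}$ such vectors, so the two matrices take at most $8\beta p^2/9$ bits. The remaining bits store the outlying eigenvectors to accuracy $o(1)$.

*The correction.* Put $\mathbf y=\mathbf W_1\mathbf W_2^T\hat{\boldsymbol\mu}$. Given the data, the rounding errors are independent and centered, with variance at most $1/(4p)$. Consequently,

$$\mathbb E[\|\mathbf y\|^2\,|\,\text{data}]\le\tfrac54\big(\|\mathbf W^T\hat{\boldsymbol\mu}\|^2+\beta\|\hat{\boldsymbol\mu}\|^2\big).$$

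For the same reason, $\mathbf a^T\mathbf y=\mathbf a^T\mathbf W\mathbf W^T\hat{\boldsymbol\mu}+O_P(p^{-1/2})$ for every vector $\mathbf a$ of norm $O_P(1)$ that does not depend on the rounding.

Now use (F2), (10), the independence of $\boldsymbol\xi$ and $\mathbf W$, and $\|\mathbf W^T\boldsymbol\xi\|^2\to\nu\mathsf M(T)$. They give $\|\mathbf W^T\hat{\boldsymbol\mu}\|^2\to\Omega$, also in mean, and

$$\mathbf y^T\boldsymbol\mu\to X,\qquad\mathbf y^T\boldsymbol\Sigma\mathbf f_\star\to X-\Gamma,\qquad\limsup_p\mathbb E\,\mathbf y^T\boldsymbol\Sigma\mathbf y\le C\Omega,$$

where $X=\sum_{j=0}^rm_j^2\int_T\phi_j\,d\mathsf M$.

*The classifier.* Use (11) with $\mathbf f$ equal to the stored version of $\mathbf f_\star$ plus $t\mathbf y$, where $t$ has the sign of $\Gamma$. Take

$$G=\Delta_\star^2+tX,\qquad D=\Delta_\star^2+2t(X-\Gamma).$$

For $|t|$ below a constant independent of $\beta$, both numbers lie in $[\Delta_\star^2/2,2\Delta_\star^2]$. We have $\mathbf f^T\boldsymbol\mu\to G$ and $\mathbf f^T\boldsymbol\Sigma\mathbf f=D+t^2\mathbf y^T\boldsymbol\Sigma\mathbf y+o_P(1)$.

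The error of (11) is Lipschitz in the variance of the score, as long as that variance is bounded away from zero. Its limit superior is therefore at most $\mathcal E(G/\sqrt D)+Ct^2\Omega$. Finally,

$$G^2/D\ge2G-D=\Delta_\star^2+2|t\Gamma|.$$

Since $\mathcal E'<0$, (12) bounds the limiting error by $\mathcal E(\Delta_\star)-|t|\Omega/C+Ct^2\Omega$. A sufficiently small $|t|$, independent of $\beta$, gives the claimed gain of order $\beta^e$. ■
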